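# An Inverse Theorem for the Uncertainty Principle on Bounded Sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $T$ and $W$ be bounded measurable subsets of the line, and put $c=|T||W|$ and $\Lambda=\log(3+\operatorname{diam}T\cdot\operatorname{diam}W)$. Suppose a function of unit norm is $\varepsilon$-concentrated on $T$ and its Fourier transform is $\varepsilon$-concentrated on $W$. We prove that if $\log(1/\varepsilon)$ exceeds a large multiple of $\Lambda\sqrt{1+c}$, then both sets can be replaced by unions of $O(c/\log(1/\varepsilon))$ intervals, adding little measure and losing little concentration. Smoothed Dirac combs show that this threshold is correct apart from the factor $\Lambda$.

Two consequences follow. If the complement of $T$ occupies a fixed fraction of every interval of length $a$, then the exponent $c$ in Nazarov's uncertainty principle can be replaced by $a|W|\log(2+|T|/a)+\Lambda\sqrt{1+c}$, whatever the shape of $W$. And among pairs with $\Lambda=o(\sqrt c)$, we characterize those for which the norm of the time-frequency limiting operator is exponentially close to 1.

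**Key words.** uncertainty principle, inverse theorem, bandlimiting, timelimiting, Dirac comb, stable recovery

**AMS subject classifications.** 42A38, 30D15, 94A12

## 1. Introduction

Call a function $f$ of unit $L_2$-norm *$\varepsilon$-concentrated on $(T,W)$* if the part of $f$ outside $T$ and the part of $\hat f$ outside $W$ each have norm at most $\varepsilon$. Donoho and Stark (1989) proved that, for $\varepsilon\le1/2$, this requires $|T||W|\ge(1-2\varepsilon)^2$. Nazarov (1994) found the correct order for small $\varepsilon$:

$$|T||W|\ \ge\ \mathrm{const}\cdot\log(1/\varepsilon). \tag{1.1}$$

A pair of intervals attains this order.

Neither inequality takes account of the shapes of the sets. Donoho and Stark asked for a converse, and they ended their paper by asking how concentration depends on $T$ and $W$ in detail. Their examples point in two directions. When $W$ is an interval, breaking $T$ into thin pieces destroys concentration. Yet the Dirac comb and its transform are both supported on null sets.

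We show below that, for bounded sets and up to a logarithmic factor, the two behaviors separate at the square root of $|T||W|$. Write

$$c=|T||W|,\qquad \Lambda=\log(3+\operatorname{diam}T\cdot\operatorname{diam}W),\qquad L=\log(1/\varepsilon).$$

Smoothed combs reach $L\approx\sqrt c$. But if

$$L\ \ge\ \mathrm{const}\cdot\Lambda\sqrt{1+c} \tag{1.2}$$

with a large enough constant, then $f$ and $\hat f$ live on $O(c/L)$ intervals, whose parts outside $T$ and $W$ have measure small compared with $|T|$ and $|W|$. Apart from boundedness, no structure is assumed of either set. The result has content whenever $\Lambda$ is small compared with $\sqrt c$, and in particular when the product of the diameters is at most a fixed power of $c$.

This gives a stronger uncertainty principle for 'fractured' sets. Suppose $T$ misses a fixed fraction of every interval of length $a$. Then for bounded $T$ and $W$,

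$$L\ \le\ \mathrm{const}\cdot\Big(a|W|\log(2+|T|/a)+\Lambda\sqrt{1+c}\Big). \tag{1.3}$$

Both terms are needed. When the first is negligible, the right side of (1.1) is replaced by its *square*, divided by $\Lambda^2$. The theorem of Logvinenko and Sereda (1974) treats the same sets $T$, but it involves the diameter of $W$ where (1.3) involves the measure.

The proof counts dimensions. Translation does not change the spectrum of $f$, and multiplication by a polynomial does not change its support. If $f$ had many short pieces, these two operations would produce more independent concentrated functions than $|T||W|$ allows.

Sections 2 and 3 prove the inverse theorem. Section 4 proves (1.3) and applies it to the recovery of missing data. Section 5 characterizes the pairs with $\Lambda=o(\sqrt c)$ that attain the order in (1.1). Section 6 treats sharpness, and section 7 discusses earlier work and what remains open. Appendix A proves a lemma on entire functions.

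## 2. Concentration on Few Intervals

Let $\hat f(\omega)=\int f(t)e^{-2\pi i\omega t}dt$. We write $\|f\|$ for the norm in $L_2(\mathbf R)$, $\|f\|_E$ for the norm in $L_2(E)$, and $E(r)$ for $E+[-r,r]$. The operator $P_T$ multiplies $f$ by $1_T$, and $P_W$ multiplies $\hat f$ by $1_W$. Throughout, $T$ and $W$ are bounded sets of positive measure, and $c,\Lambda,L$ are as above.

**Theorem 1.** *For each $0<\eta\le1/2$ there is a constant $C=C(\eta)$ with the following property. Suppose $f$ is $\varepsilon$-concentrated on a pair of bounded sets $(T,W)$, and*

$$L\ge C\Lambda\sqrt{1+c}. \tag{2.1}$$

*Then there is a set $T'$ such that*

*(i) $T'$ is a union of at most $2Cc/L$ disjoint intervals, each of which meets $T$ and has length at least $L/(C|W|)$;*

*(ii) $|T'\setminus T|\le\eta|T|$;*

*(iii) $\|f\|_{\mathbf R\setminus T'}\le\varepsilon^{1-\eta}$.*

**Theorem 2.** *Under the same hypotheses there is an interval $I$ with*

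$$|T\cap I|\ge(1-\eta)|I|,\qquad |I||W|\ge\frac{L}{C\log(2+c/L)}.$$

Applied to $\hat f$, the theorems give the same conclusions with $T$ and $W$ exchanged.

We use three known facts. The first is the Hilbert–Schmidt identity $\|P_FP_E\|_{HS}^2=|E||F|$ of Donoho and Stark, where $E$ is a set of times and $F$ a set of frequencies. Let $\mathcal E$ be a linear space of functions supported in $E$, each having at least half the energy of its transform in $F$. Summing over an orthonormal basis gives

$$\dim\mathcal E\le2|E||F|. \tag{2.2}$$

The second is Nazarov's inequality: for an absolute constant $A\ge1$ and all $h\in L_2$,

$$\|h\|\le Ae^{A|E||F|}\big(\|h\|_{E^c}+\|\hat h\|_{F^c}\big). \tag{2.3}$$

The third is the Remez inequality (Borwein and Erdélyi, 1995): if $q$ is a polynomial of degree at most $n$ and $E$ is a subset of an interval $J$, then $\max_J|q|\le(4|J|/|E|)^n\sup_E|q|$.

### 2.1 Reduction to cells

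We first replace the two sets by unions of very short intervals.

**Lemma 1.** *Let $0<\theta\le1/2$. Let $\|F\|\le1$, with $\hat F$ supported in $[-X,X]$. Given a measurable set $E$, let $E^*$ be the union of the cells $[m/X,(m+1)/X]$, $m\in\mathbf Z$, in which $E$ has density greater than $1-\theta$. Then for integers $0\le i<n$,*

$$X^{-i}\|F^{(i)}\|_{(E^*)^c}\le B^n\,i!\,\Big(\|F\|_{E^c}+\frac{(2\pi)^n}{n!}\Big),$$

*where $B$ depends only on $\theta$.*

**Proof.** Rescale so that $X=1$. On a cell $J$ not selected, write $F=q+\rho$, where $q$ is the Taylor polynomial of degree $n-1$ at the left endpoint. Then

$$\|\rho^{(i)}\|_J\le\frac{\|F^{(n)}\|_J}{(n-i)!}\le\frac{2^ni!}{n!}\|F^{(n)}\|_J.$$

We have $|q|\le\sqrt{2/\theta}\,\|q\|_{J\setminus E}$ on a set of measure at least $\theta/2$, so the Remez inequality bounds $\max_J|q|$ by $(8/\theta)^n$ times this quantity. At complex points within distance 1 of $J$, Bernstein's growth lemma gives $|q|\le7^n\max_J|q|$. Cauchy's estimate then gives $|q^{(i)}|\le i!\,7^n\max_J|q|$ on $J$. Now use $\|q\|_{J\setminus E}\le\|F\|_{J\setminus E}+\|\rho\|_J$, sum the squares over $J$, and recall that $\|F^{(n)}\|\le(2\pi)^n$. □

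Until the end of section 3 we assume (2.1). Constants may depend on $\eta$, and $C$ is chosen last. In particular $L$ is large, and (2.3) gives $L\le2Ac$.

After a dilation, a translation and a modulation we have

$$|W|=1,\quad |T|=c,\quad T\subset[-X,X],\quad W\subset[-Y,Y],$$

where $X\ge c\ge1$, $Y\ge1$ and $XY\le e^\Lambda$. Put

$$g=P_Tf,\qquad\theta=\eta/3,\qquad\delta_0=e^{-(1-\eta/2)L}.$$

The norms $\|\hat g\|_{W^c}$, $\|P_Wf\|_{T^c}$ and $\|g-P_Wf\|$ are all at most $2\varepsilon$. Take $n=\lceil\beta L\rceil$, with $\beta=\beta(\eta)>0$ so small that $B^n\le e^{\eta L/4}$. For large $L$ we also have $(2\pi)^n/n!\le\varepsilon$.

Lemma 1, applied to $P_Wf$ and $T$, gives a union $T^*\subset[-2X,2X]$ of cells of length $1/Y$ with

$$|T^*|\le c/(1-\theta)\le2c,\qquad\|g\|_{(T^*)^c}\le\delta_0.$$

Applied to $\hat g$ and $W$, it gives a union $W^*$ of at most $2X$ cells of length $1/X$, so that $|W^*|\le2$. For a polynomial $p=\sum p_it^i$ put $[p]=\sum|p_i|X^i$. Multiplication by $t^i$ corresponds to differentiation of $\hat g$, so

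$$\|\widehat{pg}\|_{(W^*)^c}\le m!\,[p]\,\delta_0\qquad\text{if }\deg p\le m<\beta L. \tag{2.4}$$

For $\delta\ge\delta_0$, call $S$ a *$\delta$-carrier* if it is a union of cells of $T^*$ and $\|g\|_{S^c}\le\delta$. Applying (2.3) to $g$, $S$ and $W^*$ shows that

$$|S|\ge L/(5A)\qquad\text{for every $\delta$-carrier with }\delta\le e^{-L/2}. \tag{2.5}$$

### 2.2 Proof of the theorems

Both theorems follow from the next lemma. It says that a carrier can be trimmed until a substantial thickening adds little to it.

**Lemma 2.** *There is a constant $C_2$ with the following property. Let $S$ be a $\delta$-carrier with $\delta\le e^{-L/2}$, let $C_2\Lambda\sqrt{|S|}\le H\le L$, and put $b=H/C_2$. Then there is a $\delta e^H$-carrier $S'\subset S$ with*

$$|S'(b)\setminus S'|\le\theta|S|.$$

**Proof of Theorem 1.** Take $S=T^*$, $\delta=\delta_0$ and $H=\eta L/4$, and let $T'=S'(b)$. Each component of $T'$ meets $T$ and has length at least $2b$. Since $T$ has density above $1-\theta$ in each cell,

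$$|T'\setminus T|\le2\theta|T^*|\le\eta|T|.$$

This proves (i) and (ii). Finally, $\|f\|_{\mathbf R\setminus T'}\le\varepsilon+\delta_0e^H\le\varepsilon^{1-\eta}$. □

**Proof of Theorem 2.** Let $m=\lfloor\log_2(10Ac/L)\rfloor+1$. Start from $S_0=T^*$, and obtain $S_{i+1}$ from $S_i$ by Lemma 2 with

$$H_i=C_2\Lambda\sqrt{|S_i|}+L/(8m).$$

Stop as soon as $|S_{i+1}|\ge|S_i|/2$, or after $m$ steps. Each set to which the lemma is applied has $|S_i|\le2^{1-i}c$. The $H_i$ therefore sum to at most $5C_2\Lambda\sqrt c+L/8\le L/4$, and all the sets obtained are $e^{-L/2}$-carriers.

By (2.5), the measure cannot halve $m$ times. Hence some step has $|S'|\ge|S|/2$, and at that step

$$|S'(b)\setminus T|\le\theta|S|+\theta|S'|\le\eta|S'(b)|.$$

Some component $I$ of $S'(b)$ then satisfies $|I\setminus T|\le\eta|I|$. Its length is at least $2b\ge L/(4C_2m)$. □

### 2.3 Passing from fine scales to coarse ones

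The key to Lemma 2 is a bound on the number of short pieces of $g$. It is proved in section 3.

**Lemma 3.** *There is a constant $C_1$ with the following property. Let $S$ be a $\delta$-carrier, let $r>0$, $K\ge2$ and $\lambda\ge1$, and put $V=|S(r)|$. Suppose that $X,L,K,r,1/r$ are all at most $e^\lambda$, and that*

$$0<H\le L,\qquad H^2\ge C_1\lambda(\lambda+V\log K).$$

*Call a component $I$ of $S(r)$ heavy if $\|g\|_{S\cap I}\ge\delta e^H$. Then the number of heavy components of length at most $Kr$ is at most $C_1K^3(1+V/H)$.*

**Proof of Lemma 2.** Let $q_{j+1}=q_j^{9/8}$, with $q_0$ so large that $\sum1/q_j\le\theta/12$. Put $r_j=b(q_0/q_j)^8$, so that $r_0=b\ge1$ and $r_j=q_jr_{j+1}$. Let $J$ be the first index with $r_J\le\theta/(4Y)$.

For $j<J$ we have $q_j^8\le4LYq_0^8/\theta$. Hence $X,L,q_j^2,r_{j+1},1/r_{j+1}$ are all at most $e^\lambda$, where $\lambda\ge\Lambda$ is a multiple of $\Lambda$ depending only on $\eta$. By (2.1) and (2.5), $\lambda\le|S|$. Put

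$$H_j=\big(5C_1\lambda|S|\log q_j\big)^{1/2}+H/q_j.$$

The numbers $\log q_j$ grow geometrically and are at most $\lambda$ for $j<J$. So

$$\sum_{j<J}H_j\le18\lambda\sqrt{5C_1|S|}+H/4\le H/2$$

if $C_2$ is large.

We construct carriers $S=S^J\supset S^{J-1}\supset\cdots\supset S^0$ and control $x_j=|S^j(r_j)\setminus S^j|$. Since $S$ consists of $Y|S|$ cells, $x_J\le\theta|S|/2$.

Suppose $S^{j+1}$ is a $\delta'$-carrier with $x_{j+1}\le\theta|S|$. Then $V=|S^{j+1}(r_{j+1})|\le2|S|$, and Lemma 3 applies with $r=r_{j+1}$, $K=q_j^2$, and $H_j$ in place of $H$. Let $S^j$ be the part of $S^{j+1}$ lying in heavy components. There are at most $2cY\le e^{H_j}$ components in all, so $S^j$ is a $\delta'e^{2H_j}$-carrier.

At most $2|S|/(q_jr_j)$ components are longer than $Kr=q_jr_j$. By Lemma 3 and (2.5), the number of other heavy components is at most

$$C_1(5A+2)\frac{q_j^7|S|}{H}=\frac{C_1(5A+2)q_0^8}{C_2}\cdot\frac{|S|}{q_jr_j}\le\frac{|S|}{q_jr_j}$$

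if $C_2$ is large. We obtain $S^j(r_j)$ by extending each heavy component by less than $r_j$ at both ends. Therefore

$$x_j\le x_{j+1}+6|S|/q_j.$$

These increments sum to at most $\theta|S|/2$, so $x_j\le\theta|S|$ at every stage. Take $S'=S^0$. □

## 3. Counting Short Pieces

The proof of Lemma 3 rests on two facts. The first says that, at many frequencies, a function of small support responds to slowly varying multipliers as a point mass would. It is proved in Appendix A.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $u\in L_1$ be nonzero and supported in $[t_0-R,t_0+R]$, and let $d>0$. Then there is a set $G$ of measure at least $d/(80R)$, contained in an interval of length $d/(40R)$, such that for all $\omega\in G$ and $n\ge1$,*

$$|\hat u(\omega)|\ge e^{-d}\|\hat u\|_\infty,\qquad\Big|\int(t-t_0)^nu(t)e^{-2\pi i\omega t}dt\Big|\le(C_0R)^n|\hat u(\omega)|. \tag{3.1}$$

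The second supplies the multipliers. It is proved at the end of this section.

**Lemma 5.** *Let $t_1<\cdots<t_{2k}$ be points of $[-2X,2X]$ at least $s$ apart. There is a $k$-dimensional space of polynomials of degree less than $4k$ such that each member $p$ satisfies, for some $\mu$,*

$$\max_{z\in\mathbf C,\ |z|\le s/2}|p(t_\mu+z)|\le200|p(t_\mu)|,\qquad[p]\le k(3X/s)^{4k-2}|p(t_\mu)|. \tag{3.2}$$

**Proof of Lemma 3.** Constants in $O(\cdot)$ are absolute in this proof. Put

$$d=\Big\lfloor\frac{H}{8\log(900K)}\Big\rfloor,\qquad k=\lfloor4V/d\rfloor+1.$$

For large $C_1$ we have $d\ge1$ and $k=O(1+V\log K/H)$. The hypothesis on $H$ then gives $k\lambda=O(H/\sqrt{C_1})$. We may therefore assume that $4k<\beta L$, that $(4k)!\le e^{4k\lambda}$, and that every factor $e^{O(k\lambda)}$ below is at most $e^{H/8}$.

Let $R=Kr$, and let $M$ be the number of heavy components of length at most $R$. It is enough to rule out

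$$M\ge320\,Kk\,\lceil1000C_0K\rceil. \tag{3.3}$$

Assuming (3.3), we shall build a space of dimension $kd>4V$ that contradicts (2.2). For each of the $M$ components $I$, let $t_I$ be its midpoint and let $u_I=g1_{S\cap I}$.

*Step 1: each piece has a large transform.* Let $n=\lceil L\rceil$. Shorten $I$ by $r/2$ at each end, and convolve its indicator $n$ times with the uniform probability density on $[-r/2n,r/2n]$. The result $\chi$ lies between 0 and 1, equals 1 on $S\cap I$, and vanishes off $I$. Also

$$|\hat\chi(\omega)|\le\frac1{\pi|\omega|}\Big(\frac n{\pi r|\omega|}\Big)^n,\qquad\text{so}\qquad\int_{|\omega|>n/r}|\hat\chi|\le e^{-L}.$$

We have $\|u_I-\chi g\|\le\delta$ and $\|\hat g\|_{(W^*)^c}\le\delta$. It follows that $\hat u_I$ has norm at most $3\delta$ outside $W^*(n/r)$, a set of measure $e^{O(\lambda)}$. Since $\|u_I\|\ge\delta e^H$, we get $\|\hat u_I\|_\infty\ge\delta e^{3H/4}$.

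Lemma 4 now gives sets $G_I$ on which (3.1) holds with $t_0=t_I$, and on which

$$|\hat u_I(\omega)|\ge\delta e^{H/2}. \tag{3.4}$$

*Step 2: translations separate frequencies.* Reduce frequencies modulo $\Pi=d/r$. Each $G_I$ maps injectively to the circle $\mathbf R/\Pi\mathbf Z$ and covers at least a fraction $1/(80K)$ of it. The points covered by at least $M/(160K)$ of the sets therefore make up at least a fraction $1/(160K)$ of the circle. Among them choose, one at a time, points $\omega_1,\dots,\omega_d$ at least $\Pi/(320Kd)$ apart.

Put $z_l=e^{-2\pi i\omega_l/\Pi}$. The $j$-th nearest neighbor of $z_l$ is at distance at least $j/(160Kd)$, so

$$\prod_{l'\ne l}|z_l-z_{l'}|\ge\frac{(d-1)!}{(160Kd)^{d-1}}\ge(160eK)^{1-d}.$$

Thus the Lagrange polynomials $e_l$ for these nodes are bounded on the unit circle by $(900K)^d\le e^{H/8}$.

Let $E_l$ be the operator that multiplies Fourier transforms by $e_l(e^{-2\pi i\omega/\Pi})$. It is a linear combination of translations by amounts in $[0,r)$. Its multiplier is 1 at frequencies congruent to $\omega_l$, and 0 at frequencies congruent to any other $\omega_{l'}$.

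*Step 3: polynomials separate pieces.* Fix $l$. By (3.3), at least $2k\lceil1000C_0K\rceil$ of the sets $G_I$ contain a point congruent to $\omega_l$. Midpoints of distinct components are at least $2r$ apart. We can therefore select $2k$ of these components with midpoints at least $s=1000C_0R$ apart. Let $\mathcal P_l$ be the space that Lemma 5 attaches to these midpoints.

Let $p\in\mathcal P_l$, let $t_I$ be a midpoint at which (3.2) holds, and let $\omega\in G_I$. The $n$-th Taylor coefficient of $p$ at $t_I$ is at most $200|p(t_I)|(2/s)^n$ in modulus. By (3.1) and (3.4),

$$|\widehat{pu_I}(\omega)|\ge|p(t_I)||\hat u_I(\omega)|\Big(1-200\sum_{n\ge1}500^{-n}\Big)\ge\tfrac12|p(t_I)|\,\delta e^{H/2}. \tag{3.5}$$

*Step 4: the dimension count.* Given $p_l\in\mathcal P_l$, not all zero, put

$$h=\sum_{l=1}^dE_l(p_l\,g1_S).$$

This function is supported in $S(r)$. Normalize so that $\max_l[p_l]=1$. Fix an $l$ attaining the maximum, and let $I$ be the component that Step 3 attaches to $p_l$.

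The translations keep each part of $S$ inside its own component of $S(r)$. Hence $h1_I=\sum_{l'}E_{l'}(p_{l'}u_I)$. At a point $\omega\in G_I$ congruent to $\omega_l$, the transform of this function is exactly $\widehat{p_lu_I}(\omega)$. By Cauchy–Schwarz, (3.5) and (3.2),

$$\|h\|\ge R^{-1/2}|\widehat{p_lu_I}(\omega)|\ge\delta e^{H/2-O(k\lambda)}\ge\delta e^{3H/8}.$$

On the other hand, $|p|\le[p]$ on the support of $g$. So (2.4) and the bound on the $e_l$ give

$$\|\hat h\|_{(W^*)^c}\le d\,e^{H/8}\big((4k)!\,\delta_0+\delta\big)\le\delta e^{H/4}.$$

Thus $h\neq0$, and at least half the energy of $\hat h$ lies in $W^*$. The functions $h$, together with zero, form a space of dimension $kd>4V\ge2|S(r)||W^*|$. This contradicts (2.2). □

**Proof of Lemma 5.** Put

$$Q_\mu(t)=\prod_{\nu\ne\mu}(t-t_\nu)^2,\qquad\sigma_\mu=\sum_{\nu\ne\mu}\frac1{t_\mu-t_\nu}.$$

When $\sum_\mu\sigma_\mu^2$ is expanded, the terms involving three distinct points cancel. Hence

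$$\sum_\mu\sigma_\mu^2=\sum_\mu\sum_{\nu\ne\mu}(t_\mu-t_\nu)^{-2}\le2k\cdot\frac{\pi^2}{3s^2}.$$

We can therefore choose $k$ indices with $|\sigma_\mu|\le3/s$. Our space is the span of the corresponding $Q_\mu$.

For a chosen index and $|z|\le s/2$, the inequality $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$ gives

$$|Q_\mu(t_\mu+z)|\le e^{3+\pi^2/12}Q_\mu(t_\mu)\le50\,Q_\mu(t_\mu).$$

At the same point, $|Q_\nu/Q_\mu|\le(2|\mu-\nu|-1)^{-2}$ for $\nu\ne\mu$, and these bounds sum to less than 3.

Given $p=\sum b_\nu Q_\nu$, take $\mu$ with $|b_\mu|$ largest. Then $p(t_\mu)=b_\mu Q_\mu(t_\mu)$, and the first part of (3.2) follows. The second follows from $[Q_\nu]\le(3X)^{4k-2}$ and $Q_\mu(t_\mu)\ge s^{4k-2}$. □

## 4. Fractured Sets and the Recovery of Missing Data

Say that $T$ is *$(a,\gamma)$-fractured* if $|I\setminus T|\ge\gamma a$ for every interval $I$ of length $a$.

**Theorem 3.** *Let $0<\gamma<1$. If $T$ and $W$ are bounded and $T$ is $(a,\gamma)$-fractured, then*

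$$\log\frac1{1-\|P_TP_W\|}\le C_\gamma\Big(a|W|\log(2+|T|/a)+\Lambda\sqrt{1+c}\Big). \tag{4.1}$$

**Proof.** Let $f$ be $\varepsilon$-concentrated on $(T,W)$, and take $\eta=\gamma/3$. If (2.1) fails, then $L$ is bounded by the second term.

If (2.1) holds, consider the interval of Theorem 2. The set $T$ misses at least a fraction $\gamma/2$ of any interval of length $a$ or more, so this interval is shorter than $a$. Hence $L\le Ca|W|\log(2+c/L)$. Either $L\le a|W|$ or $c/L\le|T|/a$, and in both cases $L$ is bounded by the first term. This proves (1.3).

Now take $f$ to be a top singular function of the compact operator $P_TP_W$. It is $\varepsilon$-concentrated with $\varepsilon^2=1-\|P_TP_W\|^2\le2(1-\|P_TP_W\|)$, and (4.1) follows. □

Suppose a signal $s$ with spectrum in $W$ is observed off $T$, so that the data are $r=(I-P_T)s+e$ with noise $e$. The reconstruction of Donoho and Stark is $\tilde s=(I-P_TP_W)^{-1}r$. Its error is at most $\|e\|/(1-\|P_TP_W\|)$.

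**Corollary 1.** *Let $W$ be bounded and let $\nu\ge1$. Suppose $T$ consists of $n$ intervals of length at most $\nu/|W|$, separated by at least $\nu/|W|$. Then, for an absolute constant $C$,*

$$\|s-\tilde s\|\le\exp\big(C\nu\log(2+n)+C\Lambda\sqrt{\nu n}\big)\,\|e\|.$$

Indeed, $T$ is $(2\nu/|W|,\,1/2)$-fractured and $c\le\nu n$. For fixed $\nu$, inequality (2.3) permits noise to be amplified by $e^{Cn}$. The corollary limits the amplification to $e^{C\Lambda\sqrt n}$, for every arrangement of the frequency bands. Section 6 shows that the square root cannot be improved.

## 5. Which Pairs Admit Exponential Concentration?

We now ask when $1-\|P_TP_W\|$ is exponentially small in $c$. Within the range of Theorem 2, each set must have density near 1 in an interval of length comparable to its measure. The exact condition is finer: a modest number of zeros must suffice to make a function negligible on what is left of that interval.

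Say that $T$ *fills* an interval $I$ *at level $\ell$* if there are points $x_1,\dots,x_m\in I$, with repetitions allowed and $m\le\ell/10$, such that

$$\prod_{i=1}^m\frac{|t-x_i|}{|I|}\le e^{-20\ell}$$

for all $t\in I\setminus T$ outside a set of measure at most $e^{-\ell}|I|$.

**Theorem 4.** *(a) Suppose $T$ fills $I$ and $W$ fills $J$, both at level $\ell=|I||J|$. If $\ell$ exceeds an absolute constant, then $1-\|P_TP_W\|\le e^{-\ell/5}$.*

*(b) For each $0<\delta\le1$ there is $\kappa>0$ with the following property. Suppose $T$ and $W$ are bounded, $\Lambda\le\kappa\sqrt c$, and $1-\|P_TP_W\|\le e^{-\delta c}$. Then there are intervals with $|I|\ge\kappa|T|$ and $|J|\ge\kappa|W|$ such that $T$ fills $I$ and $W$ fills $J$, both at level $|I||J|$.*

For pairs with $\Lambda=o(\sqrt c)$, this is a necessary and sufficient condition for exponential concentration. It consists of one requirement on $T$ and one on $W$, linked only by the level. No arithmetic relation between the sets enters.

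**Proof of (a).** We may take $I=J=[-s,s]$, so that $\ell=4s^2$. The span of the first $\lfloor s^2\rfloor$ Hermite functions is invariant under the Fourier transform. By Mehler's formula with parameter $1/3$, each $h$ of unit norm in it satisfies

$$|h(x+iy)|^2\le\tfrac32\,3^{s^2}e^{-\pi x^2+4\pi y^2}. \tag{5.1}$$

The dimension exceeds $\ell/5$. So we can choose $h$ to vanish at the points attached to $T$, and $\hat h$ at those attached to $W$, with multiplicity.

By (5.1), $|h|\le e^{15\ell}$ on the circle $|z|=3s$. The maximum principle then gives $|h(t)|\le e^{15\ell}\prod(|t-x_i|/|I|)$ on $I$. Hence $|h|\le e^{-5\ell}$ on $I\setminus T$, apart from the exceptional set. On that set, and off $I$, we use (5.1) directly. Altogether $\|h\|_{T^c}\le2e^{-\ell/4}$ for large $\ell$, and likewise $\|\hat h\|_{W^c}\le2e^{-\ell/4}$. Thus $\|P_TP_Wh\|\ge1-4e^{-\ell/4}\ge1-e^{-\ell/5}$. □

**Proof of (b).** Constants now depend only on $\delta$. Since $\Lambda\ge1$, a small $\kappa$ makes $c$ large. Normalize as in section 2.1. A top singular function $f$ is $e^{-L}$-concentrated with $L=\delta c/3$, and (2.1) holds with $\eta=1/2$.

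We shall find $\kappa_0=\kappa_0(\delta)$ and an interval $I$ with $\kappa_0c\le|I|\le c$ that $T$ fills at every level $\ell\in[\kappa_0^2c,|I|]$. The symmetric argument gives an interval $J$ with $\kappa_0\le|J|\le1$ that $W$ fills at every level in $[\kappa_0^2c,|J|c]$. The level $|I||J|$ lies in both ranges.

*Step 1: a local model.* By Theorem 1 there is a union $W'$ of at most $N=N(\delta)$ intervals, with $|W'|\le2$, such that $f_1=P_{W'}f$ satisfies $\|f-f_1\|\le e^{-L/2}$. So $\|f_1\|_{T^c}\le2e^{-L/2}$, and $|f_1(t_0)|\ge1/(2\sqrt c)$ at some point $t_0$.

Let $D$ and $M$ be large constants depending on $N$, and put $n=\lfloor L/(2M^{N+1})\rfloor$. Choose a constant $A'$ with $\sqrt2(2\pi e/A')^n\le e^{-L}$.

Divide the intervals of $W'$ into groups as follows. Begin with one interval in each group and $B=2$. Whenever two groups are closer than $DA'B$, merge them and replace $B$ by $(DA'+2)B$. After fewer than $N$ mergers, the groups have diameter at most $B$ and are at least $DA'B$ apart. The final $B$ is bounded in terms of $\delta$.

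Let $I=[t_0,t_0+n/(A'B)]$. Its length is comparable to $c$ and at most $n$. The contribution of each group to $f_1$ is an exponential times a function whose $n$-th derivative is at most $\sqrt2(2\pi B)^n$. Apply Taylor's theorem, and rescale $I$ to $[0,1]$. We find that $f_1$ is uniformly within $Ne^{-L}$ of

$$\sum_jp_j(t)e^{i\theta_jt},\qquad\deg p_j<n,\quad\max_{[0,1]}|p_j|\le3,\quad|\theta_j-\theta_k|\ge Dn\ \ (j\ne k).$$

Here $|\theta_j|\le e^{O(\Lambda)}$. By Markov's inequality, the first $N$ derivatives of each term are at most $e^{O(\Lambda)}$ on $[0,1]$.

At least one of the numbers $\alpha_j=-\log\max_{[0,1]}|p_j|$ is at most $n$. For some $\alpha\in\{n,Mn,\dots,M^Nn\}$, none of them lies in $(\alpha,M\alpha]$. Let $P$ be the sum of the terms with $\alpha_j\le\alpha$, and let $E\subset[0,1]$ be the image of $I\setminus T$. Since $M\alpha\le L/2$,

$$\|P\|_E\le(2N+2)e^{-M\alpha}. \tag{5.2}$$

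*Step 2: the Wronskian is not small everywhere.* The Wronskian of the terms of $P$ is an exponential times a polynomial $Q$ of degree at most $N\alpha$. Explicitly, $Q$ is obtained by applying

$$\prod_{j<k}\big(i(\theta_k-\theta_j)+\partial_k-\partial_j\big)$$

to $\prod_jp_j(t_j)$ and then setting all $t_j=t$.

A polynomial $p$ of degree at most $n$ satisfies $|\{t\in\mathbf R:|p'/p|>y\}|=O(n/y)$ (see Nazarov, 1994). Apply this to the $p_j$ and their derivatives, together with the Remez inequality. We obtain a point $t\in[0,1]$ at which, for every term of $P$ and every $i<N$,

$$|p_j(t)|\ge C_N^{-n}e^{-\alpha},\qquad|p_j^{(i)}(t)|\le(C_Nn)^i|p_j(t)|.$$

For large $D$, the term of $Q(t)$ without derivatives is more than twice the sum of the moduli of the others. Hence

$$\max_{[0,1]}|Q|\ge e^{-C_N'\alpha}, \tag{5.3}$$

where $C_N'$ does not depend on $M$.

*Step 3: the Wronskian is small on $E$.* Put $b=M\alpha/(4N)$, and divide $[0,1]$ into $\lceil e^b\rceil$ equal cells. Discard those in which $E$ has density below $e^{-b}$. This removes measure at most $e^{-b}$ from $E$.

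By (5.2), each remaining cell contains $N$ points, at least $e^{-2b}/(8N)$ apart, at which $|P|=O(e^{b-M\alpha})$. The divided differences of $P$ at these points are $O(e^{-M\alpha/2})$. A divided difference of order $i$ is an average of $P^{(i)}/i!$ over the cell, and $P^{(i)}$ varies there by at most $e^{-b+O(\Lambda)}$. So $|P^{(i)}|\le e^{-b+O(\Lambda)}$ throughout the cell, for all $i<N$.

Replacing one term by the sum $P$ does not change the Wronskian. Since $b$ is comparable to $c$, it follows that $|Q|\le e^{-b/2}$ on the remaining cells.

For each zero $\zeta_i$ of $Q$, let $x_i$ be the nearest point of $[0,1]$. For $t,t'\in[0,1]$ we have $|t-\zeta_i|\ge\frac12|t-x_i||t'-\zeta_i|$. Comparing with (5.3), and taking $M$ large, we find on the remaining cells that

$$\prod_i|t-x_i|\le2^{N\alpha}e^{C_N'\alpha-b/2}\le e^{-b/4}. \tag{5.4}$$

*Step 4: thinning the zeros.* Given $\ell$ in the stated range, put $q=\lceil20N\alpha/\ell\rceil\le40N\alpha/\ell$. Arrange the $x_i$ in increasing order, split them into consecutive blocks of $q$ (the last may be shorter), and keep the first point of each block. At most $\ell/20+1\le\ell/10$ points are kept.

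Fix $t\in[0,1]$. A kept point to the right of $t$ is no farther from $t$ than any point of its own block. A kept point to the left is no farther than any point of the preceding block. All distances are at most 1. So the $q$-th power of the product over kept points is at most the product over all the $x_i$, with at most one block omitted. If (5.4) holds and $t$ is at least $e^{-2\ell}$ from every $x_i$, then

$$\prod_{\rm kept}|t-x_i|\le e^{2\ell-b/(4q)}\le e^{2\ell-M\ell/(640N^2)}\le e^{-20\ell}$$

for large $M$. The exceptional part of $E$ has measure at most $e^{-b}+2N\alpha e^{-2\ell}\le e^{-\ell}$. □

## 6. Sharpness

### 6.1 The square root

Smoothing the Dirac comb gives a function that reaches $L\approx\sqrt c$ on sets containing no long interval.

**Theorem 5.** *Let $s$ be a large integer, and let*

$$T=W=\bigcup_{|n|\le s^4}[n-s^{-2},\,n+s^{-2}].$$

*Then some function is $e^{-s^2}$-concentrated on $(T,W)$.*

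**Proof.** Put $N=s^3$, $\varphi(t)=e^{-\pi N^2t^2}$ and $\psi(t)=e^{-\pi t^2/N^2}$. By Poisson summation,

$$f(t)=\sum_n\psi(n)\varphi(t-n)\quad\text{has}\quad\hat f(\omega)=\sum_n\psi(\omega)\varphi(\omega-n).$$

Off $T=W$, every term of either sum has a factor at most $e^{-\pi s^2}$. Each term is therefore at most $e^{-\pi s^2/2}$ times its own square root. Summing gives $\|f\|_{T^c}+\|\hat f\|_{W^c}=O(\sqrt Ne^{-\pi s^2/2})$. Since $\|f\|\ge\|\varphi\|\ge(2N)^{-1/2}$, the function $f/\|f\|$ has the stated concentration. □

Here $|T|=|W|\le6s^2$, so $L\ge\sqrt c/6$, while $\Lambda=O(\log c)$. The set $T$ is $(a,1/2)$-fractured with $a=4s^{-2}$, so $a|W|\le24$. Hence the second term of (4.1) is necessary, apart from the factor $\Lambda$.

The conclusions of Theorems 1 and 2 both fail here. For Theorem 2 this is immediate. A set $T'$ satisfying (i) and (ii) of Theorem 1 would have $|T'\cap T|=O(1)$. But $f\ge e^{-\pi s^2/32}$ on a subset of $T$ of measure at least $s^2/20$, and $\|f\|=O(\sqrt N)$, so (iii) could not hold.

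The example also fits Corollary 1, with $\nu=12$ and $n=2s^4+1$. The signal $P_Wf/\|f\|$ has norm at least $1/2$, and its observed part has norm at most $2e^{-s^2}$. Every reconstruction method must therefore amplify some noise by a factor at least $e^{\mathrm{const}\cdot\sqrt n}$.

### 6.2 The intervals

For intervals $I$ and $W$, Fuchs (1964) showed that $-\log(1-\|P_IP_W\|)\sim\pi|I||W|$ as $|I||W|\to\infty$. A union of intervals of length $a/2$, separated by at least $a/2$, is $(a,1/2)$-fractured. So the first term of (4.1) is necessary, apart from its logarithm.

The number of intervals in Theorem 1 also has the right order. Take

$$f(t)=\sum_{n=1}^Ne^{-\pi(t-10ns)^2},\qquad N\le s^{3/2}.$$

Let $T$ consist of the intervals of radius $s$ about the $N$ centers, and let $W=[-s,s]$. After normalization, $f$ is $e^{-s^2}$-concentrated, (2.1) holds for large $s$, and $c/L=4N$. The set $T'$ must meet all $N$ intervals. By (ii) it can bridge at most $N/8$ of the gaps, so it has at least $7N/8$ components.

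## 7. Discussion

**a.** Counting independent translates against a Hilbert–Schmidt bound goes back to Amrein and Berthier (1977). Nazarov (1994) used a quantitative form of this idea for lacunary series. The two-parameter family in section 3 is in the spirit of the auxiliary polynomials of Diophantine approximation. Lemma 1 uses the Taylor and Remez technique of Kovrijkine (2001), and the frequencies of Lemma 4 are relatives of his 'good' points. The use of Wronskians and weak-type bounds for $p'/p$ in section 5 is classical. The new step is Lemma 3: short pieces make translations and polynomial multipliers act independently, so that their dimensions multiply. This product is the source of the square root.

**b.** The earlier results on shape that are known to us assume structure in the spectrum. When $W$ is an interval, Donoho and Logan (1992) bound concentration by the local density of $T$. In the same setting, Abreu and Speckbacher (2026) prove the conjecture of Donoho and Stark that an interval $T$ is optimal, and Zelent (2026) proves stability for each fixed value of $|T||W|$. For $n$ bands of width $b$, Kovrijkine (2001) obtains an exponent of order $ab\,C^n+n$ for fixed $\gamma$, with no restriction on diameters. The theorems of Shubin, Vakilian and Wolff (1998), Wang and Wang (2026), and Bourgain and Dyatlov (2018) require both sets to be thin or fractal. In Theorem 1, structure in both sets is the conclusion.

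**c.** We have not removed the dependence on the diameters, and our theorems do not cover unbounded sets of finite measure. The factor $\Lambda$ comes from the size of the polynomials in Lemma 5 and from the range of scales in Lemma 2. We do not know whether it is needed, nor whether the logarithm in Theorem 2 is needed.

**d.** We have also not found the best constant in (1.1). For pairs with $\Lambda=o(\sqrt c)$, Theorem 1 reduces that problem to unions of boundedly many intervals. If such pairs achieve $L\ge\alpha c$, then unions of at most $N(\alpha,\eta)$ intervals achieve the ratio $\alpha(1-\eta)(1+\eta)^{-2}$.

**e.** Theorem 1 has no literal analog for the discrete Fourier transform of composite length. There the periodic spike trains of Donoho and Stark are perfectly concentrated in both domains. The proof breaks down because multiplication by $t$ has no counterpart on the discrete circle that preserves the spectrum.

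## 8. Conclusion

On bounded sets, concentration beyond a large multiple of $\Lambda\sqrt{1+|T||W|}$ in the exponent can come only from a small number of long intervals. Combs show that fractured sets can reach $\sqrt{|T||W|}$. This yields an uncertainty principle for fractured sets and spectra of arbitrary shape, sharp up to logarithmic factors. It also identifies the pairs with $\Lambda=o(\sqrt{|T||W|})$ for which Nazarov's inequality has the correct order.

## Appendix A: Proof of Lemma 4

After a translation, a modulation and a normalization, we may assume that $t_0=0$ and that $F=\hat u$ satisfies $|F(0)|=\|F\|_\infty=1$. Put $\sigma=2\pi R$ and $h=d/(80R)$. Then $F$ is entire and $|F(x+iy)|\le e^{\sigma|y|}$. Constants below are absolute.

Let $v\ge0$ be the Poisson integral of $-\log|F|$ in the upper half-plane. It is finite because $e^{i\sigma z}F(z)$ is bounded and analytic there. Define

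$$w(x+iy)=\sigma|y|-v(x+i|y|)\quad(y\neq0),\qquad w(x)=\log|F(x)|.$$

The function $w$ is harmonic off the real axis. It majorizes $\log|F|$ and agrees with it on the axis, so it is subharmonic in the plane. It is also even in $y$ and at most $\sigma|y|$.

Hadamard's representation for subharmonic functions of order at most one (Hayman and Kennedy, 1976, Chapter 4) writes $w$ as an affine function plus the potential of a positive measure on the real axis. The kernel is $\log|z-\xi|$ plus an affine function of $x$. By evenness, the affine part does not involve $y$. Hence $w$ is nondecreasing in $|y|$.

In particular $w(ih)\ge w(0)=0$, so $v(ih)\le\sigma h$. This has two consequences.

First, the Poisson kernel at $ih$ is at least $1/(2\pi h)$ on $[-h,h]$. So, outside a subset of $[-h,h]$ of measure at most $h/2$,

$$-\log|F(\omega)|\le4\pi\sigma h\le d. \tag{A.1}$$

Second, $m=w_y+iw_x$ is analytic in the upper half-plane and has nonnegative real part. Since $|\nabla v(ih)|\le v(ih)/h$, we have $|m(ih)|\le2\sigma$. Map the half-plane onto the disc, sending $ih$ to 0. By the theorems of Kolmogorov and of Hardy and Littlewood (Garnett, 1981, Chapters II and III), the nontangential maximal function of an analytic function with nonnegative real part has $L_{1/2}$ quasi-norm at most a constant times the modulus at 0. So, outside another subset of $[-h,h]$ of measure at most $h/2$,

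$$|\nabla w(x+iy)|\le C'\sigma\qquad\text{for }|x-\omega|\le y\le h,\ y>0. \tag{A.2}$$

Let $G$ be the set of $\omega\in[-h,h]$ satisfying both (A.1) and (A.2). Then $|G|\ge h$, and (A.1) is the first part of (3.1).

Let $\omega\in G$ and $\zeta\in\mathbf C$. If $|\zeta|\le h$, monotonicity and (A.2) give

$$\log|F(\omega+\zeta)|\le w(\omega+\operatorname{Re}\zeta+i|\zeta|)\le\log|F(\omega)|+\sqrt2\,C'\sigma|\zeta|.$$

If $|\zeta|>h$, then (A.1) gives

$$\log|F(\omega+\zeta)|\le\sigma|\zeta|\le\log|F(\omega)|+14\sigma|\zeta|.$$

Thus $|F(\omega+\zeta)|\le|F(\omega)|e^{C''\sigma|\zeta|}$ for all $\zeta$. Cauchy's estimate on the circle of radius $n/(C''\sigma)$ yields $|F^{(n)}(\omega)|\le(eC''\sigma)^n|F(\omega)|$. This is the second part of (3.1), with $C_0=eC''$. □
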